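\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,array,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{One Formula for Both Sides: A Short Proof That\\
Parallel Sampling Depth Peaks at the Reconstruction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parallel sampler that draws several coordinates independently in one
round pays for the dependence it ignores. Wen, Liang and Lu showed that
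sampling the $n$ leaves of a $b$-ary broadcast tree with edge correlation
$\theta$, within Kullback--Leibler divergence $\eps$, takes order
$\min\{n,(n/\eps)^\alpha\}$ rounds below the reconstruction threshold,
with $\alpha=\log b/(4\log(1/\theta))$. They also showed that the exponent
is less than $1/2$ above the threshold, which for the binary channel
required a computer verification and $0.02\le\theta\le0.98$. We give a
short proof of these results, for the binary and the Gaussian channel,
from one product formula for the conditional covariance of two leaves.
Adaptive rules are handled by Jensen's inequality and by cutting one edge.
The computer verification becomes a few lines of algebra, valid for all
$\theta$ above the threshold. The same argument shows that the binary
exponent equals $1/2$ at the threshold and is continuous there.
\end{abstract}

\section{Introduction}\label{sec:intro}

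A masked diffusion sampler saves model calls by filling many positions at
once \citep{austin2021}. Positions filled together are drawn independently,
so each saving introduces an error, and one may ask how few rounds are
compatible with a given error budget. \citet{wll2026} studied this question
for hierarchical data and found that the answer is governed by the
reconstruction threshold. Their proof uses different tools in each regime,
and one step rests on interval arithmetic over about five million boxes.
How much of this is needed?

The data are the leaves of a broadcast process on the complete $b$-ary tree
of height $h$, where $b\ge2$ and $n=b^h$. Fix $\theta\in(0,1)$. In the
\emph{binary model} the root carries a uniform sign, and every other node
$v$ copies the sign of its parent with probability $(1+\theta)/2$,
independently across edges. In the \emph{Gaussian model} the root is
standard normal and
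\[
 Z_v=\theta Z_{\mathrm{pa}(v)}+\sqrt{1-\theta^2}\,\xi_v
\]
with independent standard normal $\xi_v$. Let $D_\eps$ be the least number
of rounds in which a deterministic rule, allowed to adapt to the values it
has drawn, samples the leaves within forward Kullback--Leibler (KL)
divergence $\eps$ (Definition~\ref{def:depth}). The main result of
\citet{wll2026} is that
\begin{equation}\label{eq:main}
 D_\eps\asymp\min\{n,(n/\eps)^\alpha\},\qquad
 \alpha=\frac{\log b}{4\log(1/\theta)},\qquad\text{if }b\theta^2<1,
\end{equation}
while for $b\theta^2>1$ the depth grows with an exponent less than $1/2$.
In the binary model the second statement is proved for
$\theta\in[0.02,0.98]$.

We reprove all three theorems that make up this result, with the same
exponents and for the same class of rules. Our starting point is that, in
both models, the conditional covariance of two leaves is a product along
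their path, in which each factor depends only on the revealed leaves
\emph{below} one node (Lemma~\ref{lem:path}). The simplifications are the
following.
\begin{itemize}
\item \emph{Adaptive rules by averaging.} For the lower bound
in~\eqref{eq:main}, Jensen's inequality reduces the problem to the mean of
one number per leaf. Cutting a single edge bounds each term of that mean by
twice its nonadaptive value (Theorem~\ref{thm:below}). No exceptional
ancestors have to be defined, counted or avoided.
\item \emph{The one-step condition by hand.} Above the threshold, the
squared factor has an explicit concave majorant. This proves the inequality
that was verified by computer, and removes the restriction on $\theta$
(Theorem~\ref{thm:above}).
\item \emph{One argument for both channels.} The Gaussian bounds follow
from the same lemmas (Theorem~\ref{thm:gauss}), and the error of the
multistage schedule is computed in one line. We also obtain the peak itself
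in the binary model, where \citet{wll2026} state no lower bound at or above
the threshold (Corollary~\ref{cor:peak}).
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Ours uses no lemma of
\citet{wll2026} without proof. The only result on trees that we quote is
non-reconstruction at $b\theta^2=1$, and it enters only the new part of
Corollary~\ref{cor:peak}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.2\textwidth}
>{\raggedright\arraybackslash}p{.4\textwidth}
>{\raggedright\arraybackslash}p{.33\textwidth}@{}}
\toprule
step & \citet{wll2026} & here\\
\midrule
information in a pair & two-sided edge factors, inversion of fields,
Gaussian messages, linear response & one formula (Lemma~\ref{lem:path})\\
adaptive rules & maximal inequality, pinned ancestors, covered leaves &
Jensen's inequality and one cut edge (Appendix~\ref{app:below})\\
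multistage schedule & piecewise linear optimization in three cases &
identity~\eqref{eq:stage}\\
one-step condition & interval certificates for $\theta\in[0.02,0.98]$ &
a concave majorant, for all $\theta$ (Appendix~\ref{app:onestep})\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

Section~\ref{sec:model} gives the definitions, and Section~\ref{sec:cost}
expresses the error of a rule through products along paths.
Section~\ref{sec:leaf} states the depth bounds and outlines the arguments,
and Section~\ref{sec:conclusion} lists what remains open. The appendices
contain the complete proofs; \eqref{eq:main} for the binary model needs
only Appendices~\ref{app:cost} and~\ref{app:below}.

\subsection{Related Work}\label{sec:related}

We draw on work about the depth of parallel sampling, about correlations in
Ising models on trees, and about reconstruction, and take these in turn.
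\citet{benhamu2025} split the KL error of an adaptive rule into a model
error and a dependence error. \citet{wlll2026} use this identity to define
and bound serial depth. The closest work is \citet{wll2026}, which contains
the only earlier proof of these theorems that we know. We keep their two
schedules and their idea of charging a rule for nearby leaves that share a
round. We also keep their telescoping product for the Gaussian lower bound,
their comparison of Bayes and linear estimation, and their weighted
induction along a path, which defines the exponent $a_{\mathrm{bin}}$ below.

The factor in our path formula is the derivative of the belief propagation
map, and the formula is not new. That external fields can only reduce the
influence of one spin on another in a tree is shown by \citet{bkmp2005}.
\citet{nsz2020} work with explicit covariance formulas along paths, and
\citet[Appendix~D.1]{wll2026} use a product of derivatives for their binary
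upper bound above the threshold. We orient both halves of the path toward
the common ancestor. The halves are then independent, and the formula serves
for every bound in both models.

Estimating an ancestor by the average of its leaves goes back to
\citet{ks1966}. The geometric decay of information below the threshold is
due to \citet{ekps2000}, and \citet{brz1995} prove non-reconstruction up to
and including the threshold. Above it, \citet{acgp2021} combine a potential
function with a second-moment estimate to prove that belief propagation
contracts when $b\theta^2>3.513$. Our Appendix~\ref{app:onestep} is close
in spirit to their argument. \citet{yp2022} prove uniqueness of the
nontrivial fixed point for all parameters, by a contraction that is not
multiplicative. We use neither result.

\section{Trees, Rules, and Depth}\label{sec:model}

This section recalls the setting of \citet{wll2026}.
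Section~\ref{sec:notation} collects notation, and Section~\ref{sec:rules}
defines the rules and their depth.

\subsection{Notation and Preliminaries}\label{sec:notation}

Throughout, $h\ge1$ and $0<\eps\le1/2$. Put
\[
 T=b\theta^2,\qquad \eta=1-\theta^2,\qquad
 x=\frac{\log(1/\theta)}{\log b},
\]
so that $\alpha=1/(4x)$ and the threshold $T=1$ is $x=1/2$. The positive
constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on
$b$ and $\theta$. In the multistage bounds they may also depend on the
exponent $\gamma$.

Leaves have height $0$, and $L(v)$ is the set of leaves below $v$. We write
$Z_v$ for the value at $v$, $X_i=Z_i$ for a leaf $i$, and $P$ for the law of
the leaves. Two leaves \emph{meet} at their nearest common ancestor. A
\emph{state} $(R,z_R)$ is a set of leaves together with their values, and
conditioning on $z_R$ means conditioning on $X_R=z_R$. For $S$ disjoint
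from $R$, the total correlation is
\[
 \TC(X_S\mid z_R)=\sum_{i\in S}H(X_i\mid z_R)-H(X_S\mid z_R),
\]
with differential entropies in the Gaussian model.

\subsection{Reveal Rules and Depth}\label{sec:rules}

\begin{definition}[Rules and depth]\label{def:depth}
A \emph{rule} $A$ assigns to each incomplete state $(R,z_R)$, measurably, a
nonempty batch $S$ of leaves outside $R$. Starting from the empty state,
each round draws the leaves $i$ of the batch independently from
$P(X_i\in\cdot\mid z_R)$ and adds them to the state. The output has law
$Q_A$. The \emph{depth} $D_\eps$ is the least $D$ such that some rule with
at most $D$ rounds on every run has $\KL(P\,\|\,Q_A)\le\eps$.
\end{definition}

A rule whose batches do not depend on the values is a \emph{fixed
schedule}. Every rule ends within $n$ rounds.

\section{The Cost of a Rule}\label{sec:cost}

This section reduces the error of a rule to products along paths.
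Section~\ref{sec:identity} recalls the cost identity, and
Section~\ref{sec:paths} states the path formula and the two bounds that we
derive from it. Everything here holds in both models, for every $\theta$,
and is proved in Appendix~\ref{app:cost}.

\subsection{The Cost Identity}\label{sec:identity}

Run a rule on a sample $X\sim P$, showing it the true values of each batch.
Let $(R_r,z_{R_r})$ be the state before round $r$ and $S_r$ the batch of
that round. Expectations refer to this run.

\begin{proposition}[Cost identity; \citealp{benhamu2025,wlll2026}]
\label{prop:cost}
Every rule satisfies
\[
 \KL(P\,\|\,Q_A)=\E\sum_r\TC(X_{S_r}\mid z_{R_r}).
\]
Drawing the same batches from learned conditionals cannot decrease the
divergence.
\end{proposition}

Thus the lower bounds below cover learned conditionals as well.

\subsection{From Paths to Cost Bounds}\label{sec:paths}

Given a state, let
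\[
 m_v=\E[Z_v\mid z_{R\cap L(v)}],\qquad u_v=\Var(Z_v\mid z_{R\cap L(v)}).
\]
These ignore all leaves outside the subtree of $v$. In the binary model
$u_v=1-m_v^2$, and in the Gaussian model $u_v$ depends only on $R$. For a
leaf $i\notin R$ with ancestors $i=v_0,v_1,\dots,v_h$, define
\[
 F_i(\ell)=\prod_{k=0}^{\ell-1}f(u_{v_k}),\qquad
 f(u)=\frac{\theta u}{\eta+\theta^2u}.
\]
The function $f$ is increasing and $f(1)=\theta$, so
$F_i(\ell)\le\theta^\ell$. The factor with $k=0$ equals $\theta$.

\begin{lemma}[Path formula]\label{lem:path}
If $w$ is the ancestor of height $\ell$ of a leaf $i\notin R$, then
\[
 \Cov(X_i,Z_w\mid z_R)=F_i(\ell)\Var(Z_w\mid z_R).
\]
If another leaf $j\notin R$ meets $i$ at $w$, then
\[
 \Cov(X_i,X_j\mid z_R)=F_i(\ell)F_j(\ell)\Var(Z_w\mid z_R),\qquad
 I(X_i;X_j\mid z_R)\asymp F_i(\ell)^2F_j(\ell)^2 .
\]
\end{lemma}

A rule with few rounds must put nearby leaves into common batches. The
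next lemma bounds the resulting cost through one number per leaf.

\begin{lemma}[Few rounds]\label{lem:few}
Let $1\le d\le h$, and let $A$ use at most $b^d/2$ rounds. Put
$Y_i=\log(\theta^d/F_i(d))\ge0$, evaluated at the state from which $A$
draws $i$. Then
\[
 \KL(P\,\|\,Q_A)\ge c\,n\theta^{4d}\exp\bigl(-8\max_i\E Y_i\bigr).
\]
If $Y_i\le y$ for all leaves and all runs, then also
$\KL(P\,\|\,Q_A)\ge c\,n\theta^{4d}e^{-4y}$.
\end{lemma}

\begin{lemma}[Sparse batches]\label{lem:sparse}
Let $R,S$ be fixed disjoint sets of leaves, where $S$ has at most one leaf
in each subtree of height $H$, and let $0<\gamma\le1/2$. Suppose that
$\E[F_i(\ell)^2F_j(\ell)^2]\le Kb^{-\ell/\gamma}$ whenever a fixed set
$R'\supseteq R$ is revealed and $i,j\notin R'$ meet at height $\ell\ge1$.
Then $\E\,\TC(X_S\mid z_R)\le C|S|Kb^{-H/\gamma}$.
\end{lemma}

\section{The Depth of Leaf Generation}\label{sec:leaf}

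This section states the results and explains how they follow from
Section~\ref{sec:cost}. Sections~\ref{sec:below} and~\ref{sec:above} cover
the two sides of the threshold, and Section~\ref{sec:peak} locates the
peak.

\subsection{Below the Reconstruction Threshold}\label{sec:below}

The \emph{stride schedule} of height $d$ has $b^d$ rounds, and its $r$th
batch consists of the $r$th leaf of each subtree of height $d$.

\begin{theorem}[Binary model below the threshold; \citealp{wll2026}]
\label{thm:below}
In the binary model with $T<1$,
\[
 D_\eps\asymp\min\{n,(n/\eps)^\alpha\},
\]
and a stride schedule achieves this order.
\end{theorem}

The upper bound is Lemma~\ref{lem:sparse} with $F_i(\ell)\le\theta^\ell$.
For the lower bound, Lemma~\ref{lem:few} asks only that $\E Y_i$ be
bounded, and $Y_i$ is at most a constant times the sum of $m_v^2$ over the
ancestors of $i$. Once the edge above $v$ is cut, $m_v$ is a true posterior
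mean under any rule, so its second moment is largest when all leaves are
revealed. The cut costs a factor $2$, and the second moments decay like
$T^k$ in the height $k$. The details are in Appendix~\ref{app:below}.

\subsection{Above the Reconstruction Threshold}\label{sec:above}

For $T>1$, a sparse set of revealed leaves already keeps the mean of $u_v$
away from $1$ at all high nodes, which makes the products $F_i$ decay
faster. The multistage schedule of \citet{wll2026} exploits this by
revealing the leaves in order of increasing density.

\begin{theorem}[Gaussian model; \citealp{wll2026}]\label{thm:gauss}
In the Gaussian model the following hold, and fixed schedules achieve the
upper bounds.
\begin{enumerate}[label=(\roman*)]
\item For $T<1$, $D_\eps\asymp\min\{n,(n/\eps)^\alpha\}$.
\item For $T=1$, $\min\{n,\sqrt{n/\eps}/h^2\}\lesssim D_\eps\lesssim
\min\{n,\sqrt{n/\eps}\}$.
\item For $T>1$, with $\alpha_{\mathrm{lo}}=1/(4(1-x))$ and
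$\alpha_{\mathrm{up}}=\max\{2x/(1+2x),\alpha_{\mathrm{lo}}\}<1/2$,
\[
 \min\{n,(n/\eps)^{\alpha_{\mathrm{lo}}}\}\lesssim D_\eps\lesssim
 \min\{n,h(nh/\eps)^{\alpha_{\mathrm{up}}}\}.
\]
\end{enumerate}
\end{theorem}

To state the binary bound at its original strength we recall the exponent
of \citet{wll2026}. For $0\le a<2$ with $a\theta^2<1$, let $w_a(t)=1-at^2$.
For $|t|\le\theta$ and $|\tau|\le1$, let
\[
 \Psi_a(t,\tau)=\frac1{2\theta^2}\sum_\pm(1\pm t\tau)\,
 f(1-m_\pm^2)^2\,w_a(\theta m_\pm),\qquad
 m_\pm=\frac{t\pm\tau}{1\pm t\tau}.
\]
Write $\widehat\Psi_{a,t}$ for the least concave majorant of
$y\mapsto\Psi_a(t,\sqrt y)$ on $[0,1]$, and set
\[
 \lambda_a(y)=\theta^2\sup_{|t|\le\theta}\ \sup_{y\le y'\le1}
 \frac{\widehat\Psi_{a,t}(y')}{w_a(t)},\qquad
 y^*=\frac{(b-1)(T-1)}{(b-2)T+1}.
\]
Let $\Lambda$ be the infimum of $\lambda_a(y^*)$ over those $a$ with
$\lambda_a(0)\le\theta^2$. This is the constant that they denote by
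$\lambda_b(\theta)$, and their exponent is
\[
 a_{\mathrm{bin}}=\max\Bigl\{\frac{2x}{1+2x},\
 \frac{\log b}{2\log(1/\Lambda)}\Bigr\}.
\]

\begin{theorem}[Binary model above the threshold]\label{thm:above}
In the binary model, for all $b\ge2$ and $\theta\in(0,1)$ with $T>1$, we
have $b\Lambda<1$ and hence $a_{\mathrm{bin}}<1/2$. For each
$\gamma>a_{\mathrm{bin}}$, a fixed schedule achieves
\[
 D_\eps\lesssim\min\{n,h(nh/\eps)^\gamma\}.
\]
\end{theorem}

\citet{wll2026} prove this for $\theta\in[0.02,0.98]$. Here and in
Theorem~\ref{thm:gauss}(iii) they have $nh^2$ in place of $nh$.

The inequality $b\Lambda<1$ is the step they verify by computer. It already
holds with the trivial weight $a=0$. New evidence of strength $\tau$ leaves
an expected posterior variance of at most $1-\tau^2$, whatever the prior.
Hence $\Lambda\le\varphi(1-y^*)$ for each concave nondecreasing function
$\varphi\ge f^2$, and a suitable $\varphi$ can be written down.
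Appendices~\ref{app:gauss} and~\ref{app:above} prove the two theorems.

\subsection{The Peak at the Reconstruction Threshold}\label{sec:peak}

With $\eps$ fixed, let $e(\theta)=\limsup_{h\to\infty}\log D_\eps/\log n$.

\begin{corollary}[Peak in both models]\label{cor:peak}
In both models, $e(\theta)<1/2$ for $\theta\ne b^{-1/2}$, while
$e(b^{-1/2})=1/2$ and $e$ is continuous at $b^{-1/2}$.
\end{corollary}

The Gaussian case is in \citet{wll2026}. For the binary case, our lower
bound holds at every $\theta$ and loses little when the leaves carry little
information about the root (Appendix~\ref{app:peak}).

\section{Conclusion}\label{sec:conclusion}

All the bounds on the leaf depth come from the products $F_i(\ell)$. The
mean of their logarithm gives the lower bounds, and their second moment
gives the upper bounds. Both can be estimated by hand, so the peak at the
reconstruction threshold holds for the whole range of correlations in both
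models. We have not revisited the results of \citet{wll2026} on decoders
that also generate internal nodes. The exact exponent above the threshold
remains unknown for the binary model, and for the Gaussian model when
$b\theta^4<1$. Randomized rules are not covered by the lower bounds.

\appendix

\section{Cost Identity and Path Formula}\label{app:cost}

This appendix proves the statements of Section~\ref{sec:cost}. We use one
property of deterministic rules: if the run on some configuration reaches
the state $(R,z_R)$, then the configurations whose runs reach this state
are exactly those with $X_R=z_R$. Indeed, all choices made up to that point
used only values in $z_R$.

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Along the run on a configuration $z$, the probabilities or densities factor
as
\[
 P(z)=\prod_rP(z_{S_r}\mid z_{R_r}),\qquad
 Q_A(z)=\prod_r\prod_{i\in S_r}P(z_i\mid z_{R_r}).
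\]
Given the state before round $r$, the leaves have law
$P(\cdot\mid z_{R_r})$, so the $r$th term of $\log(P/Q_A)$ has conditional
mean $\TC(X_{S_r}\mid z_{R_r})$. Learned conditionals add to this mean one
nonnegative KL divergence for each $i\in S_r$.
\end{proof}

Given the values at all other nodes, a node has variance at least $\nu>0$,
where $\nu=1-\tanh^2((b+1)\operatorname{artanh}\theta)$ in the binary model
and $\nu=\eta/(1+T)$ in the Gaussian model. By the law of total variance,
\begin{equation}\label{eq:floor}
 \nu\le\Var(Z_v\mid z_R)\le1\qquad\text{for every state and every node }
 v\notin R.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $v\notin R$ be a node other than the root. Given that its parent has
value $\zeta$, the leaves outside $L(v)$ say nothing more about $Z_v$. By
Bayes' rule, $\E[Z_v\mid Z_{\mathrm{pa}(v)}=\zeta,z_R]$ equals
\[
 \frac{\theta\zeta+m_v}{1+\theta\zeta m_v}\quad(\text{binary, }\zeta=\pm1),
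 \qquad
 \frac{\theta\zeta/\eta+m_v/u_v}{1/\eta+1/u_v-1}\quad(\text{Gaussian}).
\]
In both cases this is an affine function of $\zeta$ with slope $f(u_v)$.
Given $z_R$, the values along a path still form a Markov chain, so
$\E[X_i\mid Z_w,z_R]$ is affine in $Z_w$ with slope $F_i(\ell)$. This gives
the first covariance. It also gives the second, as $X_i$ and $X_j$ are
independent given $Z_w$ and $z_R$.

By~\eqref{eq:floor} it remains to check that
$\Cov^2/2\le I\le\Cov^2/\nu^2$ for the conditional law of $(X_i,X_j)$. For
signs, the left side is Pinsker's inequality, and the right side follows
from $I\le\chi^2=\Cov^2/(\Var X_i\Var X_j)$. For a Gaussian pair with
correlation $\rho$, the information $-\frac12\log(1-\rho^2)$ lies between
$\rho^2/2$ and $\rho^2/(1-\rho^2)=\Cov^2/(\Var X_i\Var(X_j\mid X_i))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
In each round and each subtree of height $d$, pair off the leaves of the
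batch from left to right, leaving at most one over. At most
$(b^d/2)(n/b^d)=n/2$ leaves stay unpaired, so every run has $N\ge n/4$
disjoint pairs. By subadditivity of entropy, the total correlation of a
batch is at least the sum of the mutual informations of its pairs. A pair
meets at some height $\ell\le d$, and $F_i(\ell)\ge F_i(d)$.
Proposition~\ref{prop:cost} and Lemma~\ref{lem:path} give
\[
 \KL(P\,\|\,Q_A)\ge c\,\theta^{4d}\,
 \E\sum_{\text{pairs }\{i,j\}}e^{-2Y_i-2Y_j}.
\]
The second claim follows. For the first, convexity and $Y_i\ge0$ show that
on each run the sum is at least
\[
 N\exp\Bigl(-\frac2N\sum_iY_i\Bigr)\ge
 \frac n4\exp\Bigl(-\frac8n\sum_iY_i\Bigr),
\]
where $i$ ranges over all leaves. Take expectations and apply Jensen's
inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Order $S$, and let $S_{<j}$ be its leaves before $j$. By the chain rule,
\[
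 \E\,\TC(X_S\mid z_R)=\sum_{i,j\in S,\ j<i}
 I(X_i;X_j\mid X_{R\cup S_{<j}}).
\]
A leaf of $S$ meets the others at heights $\ell>H$, at most $b^{\ell-H}$ of
them at height $\ell$. By Lemma~\ref{lem:path} the sum is at most
$C|S|K\sum_{\ell>H}b^{\ell-H}b^{-\ell/\gamma}\le C|S|Kb^{-H/\gamma}$, since
$1/\gamma\ge2$.
\end{proof}

\section{Binary Model Below the Threshold}\label{app:below}

This appendix proves Theorem~\ref{thm:below}. Note that
$\theta^4=b^{-1/\alpha}$.

\begin{proof}[Proof of the upper bound]
The argument applies in both models whenever $T\le1$, that is,
$\alpha\le1/2$. As $F_i(\ell)\le\theta^\ell$, Lemma~\ref{lem:sparse} holds
with $K=1$ and $\gamma=\alpha$. So the stride schedule of height $d$ has
divergence at most $Cnb^{-d/\alpha}$. Take the least $d\ge0$ for which this
is at most $\eps$. If it exceeds $h$, take $d=h$, which is exact. Then
$b^d\lesssim\min\{n,(n/\eps)^\alpha\}$.
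\end{proof}

\begin{proof}[Proof of the lower bound]
For a node $v$ of height $k\ge1$, let
$\sigma_k=\E\bigl[\E[Z_v\mid X_{L(v)}]^2\bigr]$. Reveal the $b^k$ leaves of
$L(v)$ one at a time. The posterior mean of $Z_v$ is a martingale that
starts at $0$. Since $X_j$ takes two values, the increment caused by $X_j$
has conditional second moment $\Cov(Z_v,X_j)^2/\Var X_j$, computed given the
earlier leaves. This is at most $\theta^{2k}/\nu$ by Lemma~\ref{lem:path}
and~\eqref{eq:floor}. Hence $\sigma_k\le T^k/\nu$.

Now fix a rule, a leaf $i$, and its ancestor $v$ of height $1\le k<h$.
Evaluate $m_v$ at the state from which $i$ is drawn. Let $\E'$ refer to the
process in which the edge above $v$ is cut, so that the subtree of $v$ is
an independent broadcast tree with a uniform root. The true process has
density $1+\theta Z_vZ_{\mathrm{pa}(v)}\le2$ with respect to the cut one.
The event that $i$ is drawn from a given reachable state $(R,z_R)$ is
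$\{X_R=z_R\}$, and $\E'[Z_v\mid X_R=z_R]=m_v$. Thus, in the cut process,
$m_v$ is a conditional expectation of $Z_v$ given a function of $X$, and
\[
 \E\,m_v^2\le2\,\E'm_v^2\le2\,\E'\bigl[\E'[Z_v\mid X]^2\bigr]=2\sigma_k .
\]
Moreover $\log(\theta/f(u_v))=\log(1+\eta m_v^2/u_v)\le m_v^2/\nu$. Summing
over the ancestors of $i$ gives, for every $\theta$,
\begin{equation}\label{eq:loss}
 \E Y_i\le\frac2\nu\sum_{k=1}^{d-1}\sigma_k .
\end{equation}
For $T<1$ the right side is bounded uniformly in $d$.

Suppose that $D=D_\eps\le n/2$, since otherwise we are done. Choose
$d\in\{1,\dots,h\}$ with
\begin{equation}\label{eq:choice}
 2D\le b^d<2bD .
\end{equation}
Lemma~\ref{lem:few} yields $\eps\ge cn\theta^{4d}\ge cn(2bD)^{-1/\alpha}$,
that is, $D\gtrsim(n/\eps)^\alpha$.
\end{proof}

\section{Gaussian Model and the Multistage Schedule}\label{app:gauss}

This appendix proves Theorem~\ref{thm:gauss}. The upper bounds in (i) and
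(ii) were obtained in Appendix~\ref{app:below}.
Appendix~\ref{app:gauss-lower} gives the lower bounds, and
Appendix~\ref{app:stages} analyzes the multistage schedule in both models.

\subsection{Lower Bounds}\label{app:gauss-lower}

The variance $u_v$ is smallest when all of $L(v)$ is revealed. At height
$k$ this amounts to observing $Z_v$ in Gaussian noise of variance $N_k$,
where $N_0=0$ and $N_{k+1}=(N_k+\eta)/T$. Thus $N_k=\eta B_k/T^k$ with
$B_k=1+T+\dots+T^{k-1}$, and in every state
\[
 f(u_v)\ge f\Bigl(\frac{N_k}{1+N_k}\Bigr)=\frac{\theta N_k}{N_k+\eta}
 =\frac{\theta B_k}{B_{k+1}}\qquad(k\ge1).
\]
The product telescopes to $Y_i\le\log B_d$. If $D_\eps\le n/2$, choose $d$
as in~\eqref{eq:choice}. Lemma~\ref{lem:few} gives
$\eps\ge cn\theta^{4d}/B_d^4$. For $T<1$, $T=1$ and $T>1$ we have
$B_d\le C$, $B_d\le h$ and $B_d\le CT^d$, respectively. So $\eps/n$ is at
least a constant times $b^{-d/\alpha}$, $b^{-2d}/h^4$ and
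$b^{-d/\alpha_{\mathrm{lo}}}$, respectively. As $b^d<2bD_\eps$, the three
lower bounds follow.\qed

\subsection{The Multistage Schedule}\label{app:stages}

Let $T>1$ and $\kappa=1/(1-2x)$, so that $T^\kappa=b$. Let $P_s$ consist of
the leftmost leaves of the subtrees of height $s$. Put
\[
 \bar u_p=\frac{b-T}{b-T+p(T-1)},\qquad \delta_k=b^{s+1}T^{-k}.
\]
Since $\delta_k=bT^{\kappa s-k}$, the product
$\prod_{k\ge\kappa s}(1+C\delta_k)$ is bounded uniformly in $s$. The next
two lemmas hold in both models.

\begin{lemma}[Averaging]\label{lem:average}
Let $v$ have height $k\ge1$, and let the fixed set $W$ contain all leaves
of $P_s$ below $p\ge1$ of the children of $v$. Then
$\E\Var(Z_v\mid X_W)\le\bar u_p+\delta_k$.
\end{lemma}

\begin{proof}
If $k\le s$, then $\delta_k\ge1$. Otherwise, for one of these children, let
$U$ be $\theta^{-k}$ times the average of the $b^{k-1-s}$ leaves of $P_s$
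below it. Then $\E[U\mid Z_v]=Z_v$. Leaves that meet at height $\ell$ have
covariance $\theta^{2\ell}$, so
\[
 \E U^2=\frac{1+\sum_{\ell=s+1}^{k-1}(b-1)b^{\ell-s-1}\theta^{2\ell}}
 {\theta^{2k}\,b^{k-1-s}}\le\delta_k+\frac{b-1}{T-1}.
\]
The errors $U-Z_v$ of the $p$ children are uncorrelated with each other and
with $Z_v$. Hence the average $\bar U$ of the $p$ estimates has mean
squared error $N\le\delta_k+(b-T)/(p(T-1))$. The estimate $\bar U/(1+N)$
has mean squared error $N/(1+N)\le\bar u_p+\delta_k$, and the posterior mean
does at least as well.
\end{proof}

\begin{lemma}[Stages]\label{lem:stages}
Let $2x/(1+2x)\le\gamma<1/2$ and $q=b^{-1/(2\gamma)}$. Suppose that for all
$1\le s\le h$, all fixed $R\supseteq P_s$ and all leaves $i\notin R$,
\begin{equation}\label{eq:decay}
 \E\prod_{k=k_0}^{\ell-1}f(u_{v_k})^2\le Cq^{\ell-k_0}
 \qquad\text{whenever }k_0:=\lceil\kappa s\rceil<\ell\le h .
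\end{equation}
Then a fixed schedule achieves $D_\eps\lesssim\min\{n,h(nh/\eps)^\gamma\}$.
\end{lemma}

\begin{proof}
Every factor $f(u_v)^2$ is at most $\theta^2$, and $q<1/b<\theta^2$.
So~\eqref{eq:decay} gives $\E F_i(\ell)^2\le C(\theta^2/q)^{\kappa s}q^\ell$
for all $\ell\le h$. If $i$ and $j$ meet at a node $w$ of height $\ell$,
then $F_i(\ell)$ and $F_j(\ell)$ are independent. Indeed, they depend on
the leaves below different children of $w$, so they are independent given
$Z_w$. In the binary model they are invariant under a global change of
sign, so their conditional laws do not depend on $Z_w$. In the Gaussian
model they are constants. Once $P_s$ is revealed, Lemma~\ref{lem:sparse}
therefore applies with $K=Cb^{(1/\gamma-4x)\kappa s}$.

Fix $d\ge0$. Draw the one leaf of $P_h$, and then run stages
$s=h,\dots,1$. Stage $s$ draws $P_{s-1}\setminus P_s$, taking in each round
one leaf from each subtree of height $\min\{s+d,h\}$. It has at most
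$(b-1)b^d$ rounds and at most $nb^{1-s}$ leaves. If $s+d\ge h$, its batches
are single leaves and cost nothing. Otherwise it costs at most
\begin{equation}\label{eq:stage}
 Cnb^{-s}\,b^{(1/\gamma-4x)\kappa s}\,b^{-(s+d)/\gamma}
 =Cnb^{-d/\gamma}\,b^{\kappa s(2x/\gamma-1-2x)}\le Cnb^{-d/\gamma}.
\end{equation}
Take the least $d$ with $Chnb^{-d/\gamma}\le\eps$. The number of rounds is
at most $hb^{d+1}\lesssim h(nh/\eps)^\gamma$, and it never exceeds $n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}(iii)]
Take $\gamma=\alpha_{\mathrm{up}}$, so that $q\ge(b\theta)^{-2}$. Gaussian
posterior variances are not random, and Lemma~\ref{lem:average} gives
$u_{v_k}\le\bar u_b+\delta_k$. We have $f(\bar u_b)=1/(b\theta)$, and $f$
increases while $f(u)/u$ decreases. Hence
$f(u_{v_k})^2\le q(1+\delta_k/\bar u_b)^2$, which
implies~\eqref{eq:decay}.
\end{proof}

\section{Binary Model Above the Threshold}\label{app:above}

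This appendix proves Theorem~\ref{thm:above}. Appendix~\ref{app:onestep}
shows that $b\Lambda<1$, and Appendix~\ref{app:path} deduces the depth
bound. Write
\[
 u^*=1-y^*=\bar u_{b-1}=\frac{b-T}{(b-2)T+1}.
\]

\subsection{The One-Step Condition}\label{app:onestep}

Since $f\le\theta$, we have $\Psi_0\le1$. So $\lambda_0(0)\le\theta^2$ and
$\Lambda\le\lambda_0(y^*)$. From
$1-m_\pm^2=(1-t^2)(1-\tau^2)/(1\pm t\tau)^2$ we get
\[
 \frac12\sum_\pm(1\pm t\tau)(1-m_\pm^2)
 =\frac{(1-t^2)(1-\tau^2)}{1-t^2\tau^2}\le1-\tau^2 .
\]
Let $\varphi\ge f^2$ be concave and nondecreasing on $[0,1]$. Jensen's
inequality gives $\theta^2\Psi_0(t,\sqrt y)\le\varphi(1-y)$. The right side
is concave and nonincreasing in $y$, and therefore
$\Lambda\le\varphi(u^*)$. It remains to choose $\varphi$.

If $\theta^2\le1/2$, then $\eta+\theta^2u\ge(1+u)/2\ge\sqrt u$ on $[0,1]$.
So we may take $\varphi(u)=\theta^2u$, and
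\[
 b\Lambda\le Tu^*=1-\frac{(T-1)^2}{(b-2)T+1}<1 .
\]

If $\theta^2>1/2$, substitute $\zeta=\theta^2u/\eta$, so that
$\theta^2f(u)^2=(\zeta/(1+\zeta))^2$. This function of $\zeta$ lies below
the line $\zeta/4$ and is tangent to it at $\zeta=1$. It is concave for
$\zeta\ge1$, as its second derivative is $2(1-2\zeta)/(1+\zeta)^4$. So we
may take $\varphi=\zeta/(4\theta^2)$ for $\zeta\le1$ and $\varphi=f^2$ for
$\zeta\ge1$. The point $u^*$ corresponds to $\zeta^*=T/((b-2)T+1)$. For
$b=2$ we have $\zeta^*=T>1$, and
\[
 b\Lambda\le\frac{4T}{(1+T)^2}<1 .
\]
For $b\ge3$ we have $\zeta^*<1$, and $T>b/2$ gives
\[
 b\Lambda\le\frac{b^2}{4(b-2)T+4}<\frac{b^2}{b^2+(b-2)^2}<1 .
\]
Together with $x<1/2$, this also shows that $a_{\mathrm{bin}}<1/2$.\qed

\subsection{The Path Bound}\label{app:path}

We may assume that $a_{\mathrm{bin}}<\gamma<1/2$. Then
$q=b^{-1/(2\gamma)}>\Lambda$, so we can fix $a$ with $\lambda_a(y^*)\le q$.
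By Lemma~\ref{lem:stages} it suffices to verify~\eqref{eq:decay}.

Let $\mathcal F_k$ be generated by the revealed leaves below $v_k$, and let
$k\ge1$. Given $\mathcal F_{k-1}$, the sign $Z_{v_k}$ has mean
$t=\theta m_{v_{k-1}}$. Let $\tau$ be its posterior mean given only the
revealed leaves below the other $b-1$ children of $v_k$. The law $\pi$ of
$\tau$ is symmetric, and $y:=\E\tau^2\ge y^*-\delta_k$ by
Lemma~\ref{lem:average}. Given $Z_{v_k}=\pm1$, these other leaves are
independent of $\mathcal F_{k-1}$ and have density $1\pm\tau$ with respect
to their unconditional law. Consequently, given $\mathcal F_{k-1}$, the
variable $\tau$ has law $(1+t\tau)\pi(d\tau)$, and
$m_{v_k}=(t+\tau)/(1+t\tau)$. By the symmetry of $\pi$ and Jensen's
inequality,
\[
 \E\bigl[f(u_{v_k})^2\,w_a(\theta m_{v_k})\,\big|\,\mathcal F_{k-1}\bigr]
 =\theta^2\!\int\Psi_a(t,\tau)\,\pi(d\tau)
 \le\theta^2\,\widehat\Psi_{a,t}(y)
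 \le q\Bigl(1+\frac{\delta_k}{u^*}\Bigr)w_a(\theta m_{v_{k-1}}).
\]
For $y\ge y^*$ the last step is the definition of $\lambda_a(y^*)$. For
$y<y^*$ it also uses
$\widehat\Psi_{a,t}(y)\le\frac{1-y}{1-y^*}\widehat\Psi_{a,t}(y^*)$, which
holds for any nonnegative concave function on $[0,1]$. Apply the display
successively for $k=\ell-1,\dots,k_0$. Since
$0<1-a\theta^2\le w_a\le1$ on $[-\theta,\theta]$ and the product of the
factors $1+\delta_k/u^*$ is bounded, \eqref{eq:decay} follows.\qed

\section{The Peak}\label{app:peak}

This appendix proves Corollary~\ref{cor:peak}. The Gaussian case is read
off Theorem~\ref{thm:gauss}, as $\alpha$ and $\alpha_{\mathrm{lo}}$ tend to
$1/2$ with $x$. In the binary model, Theorems~\ref{thm:below}
and~\ref{thm:above} give $e(\theta)<1/2$ for $T\ne1$, and the stride
schedule gives $e(\theta)\le1/2$ for $T=1$.

For the matching lower bound, $\sigma_k$ is nonincreasing in $k$, because
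each level of the tree is a noisy function of the level above it. For fixed
$k$, \eqref{eq:loss} thus gives $\E Y_i\le2(k+d\sigma_k)/\nu$. By
Lemma~\ref{lem:few} and the choice~\eqref{eq:choice},
\[
 e(\theta)\ge\min\Bigl\{1,\
 \frac{\log b}{4\log(1/\theta)+16\sigma_k/\nu}\Bigr\}
 \qquad\text{for all }\theta\text{ and }k .
\]
For fixed $k$ the right side is continuous in $\theta$. The theorem of
\citet{brz1995} states that the root cannot be reconstructed when
$b\theta^2\le1$, that is, $\sigma_k\to0$ as $k\to\infty$. Setting
$\theta=b^{-1/2}$, or letting $\theta\to b^{-1/2}$, and then letting
$k\to\infty$ completes the proof.\qed

\end{document}
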